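# Asymptotic Expansions of Every Order for the Sample Quadratic Discriminant Function, Uniformly over Normal Populations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the expected misclassification probability of the sample quadratic discriminant function (SQDF) for two $p$-variate normal populations, with sample sizes $N_1,N_2>p\ge2$. We expand it to any order, uniformly in the means, the covariance matrices and the cut-off point. If the ratios $p/N_i$ stay in a compact subset of $(0,1)$, then $k$ correction terms leave an error $O(p^{-(k+1)/2})$. When an effective dimension $d$ is large, we also obtain a saddlepoint expansion with relative error $O(d^{-k})$, for standardized cut-off points up to a small multiple of $\sqrt d$. For all normal populations and cut-off points, we determine the probability up to a factor polynomial in its exponent.

*Mathematics Subject Classification.* Primary 62E20; secondary 62H30, 60F10.

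*Key words and phrases.* Asymptotic expansion, error bound, large deviation, misclassification probability, saddlepoint approximation, sample quadratic discriminant function.

## 1. Introduction

An observation $\boldsymbol x$ is to be assigned to $\Pi_1:\mathrm N_p(\boldsymbol\mu_1,\Sigma_1)$ or $\Pi_2:\mathrm N_p(\boldsymbol\mu_2,\Sigma_2)$, where the means and the positive definite covariance matrices are unknown. Independent training samples of sizes $N_i=n_i+1$ provide the sample means $\bar{\boldsymbol x}_i$ and the unbiased sample covariance matrices $S_i$. The SQDF is

$$Q=(\boldsymbol x-\bar{\boldsymbol x}_1)'S_1^{-1}(\boldsymbol x-\bar{\boldsymbol x}_1)-(\boldsymbol x-\bar{\boldsymbol x}_2)'S_2^{-1}(\boldsymbol x-\bar{\boldsymbol x}_2)+\log|S_1S_2^{-1}|,\tag{1.1}$$

and $\boldsymbol x$ is assigned to $\Pi_2$ when $Q$ exceeds a cut-off point $t$. We study $\mathrm P(2|1)=\mathrm P(Q>t\mid\boldsymbol x\in\Pi_1)$, where the training samples are also random. The other error probability follows by symmetry.

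The case $\Sigma_1=\Sigma_2$ is well understood. Okamoto (1963) gave a large sample expansion, and Fujikoshi and Seo (1998) gave high-dimensional limits. Yamada, Sakurai and Fujikoshi (2017) obtained high-dimensional expansions for the W- and Z-rules, and Fujikoshi (2020) obtained computable error bounds.

For unequal covariance matrices, McFarland and Richards (2002) found an exact stochastic representation of $Q$. Yang and Cheng (2018) found the limit of the error when $p/n_i\to c_i\in(0,1)$. They allow non-normal data, but require eigenvalues bounded away from zero and infinity. Elkhalil et al. (2017) give first-order results for regularized rules.

The most precise expansion known to us is Theorem 2.4 of Matsumoto and Wakaki [10]:

$$\mathrm P(2|1)=f_1+p^{-1/2}f_2+p^{-1}f_3+o(p^{-1}),\tag{1.2}$$

for $p$ and $n_i$ of the same order. They condition on two chi-square variables, apply an Edgeworth expansion, and integrate. This needs moment conditions on the eigenvalues and the mean difference, a conditional variance of order $p$, and a cut-off point within $O(\sqrt p)$ of the centre of $Q$.

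The aim of this paper is to remove these restrictions, to reach every order, and to control the relative error. Section 2 contains three theorems, all for normal populations and $N_i>p\ge2$.

- Theorem 2.1 is an expansion of any order in a parameter $\varepsilon\le1$ that depends only on $p,N_1,N_2$. It has no condition on $\boldsymbol\mu_i$, $\Sigma_i$ or $t$. Its terms are explicit one-dimensional integrals.
- Theorem 2.2 is an integral-free expansion in an effective dimension $d$. For large $d$ its relative error is small down to probabilities $e^{-cd}$, where $c$ is a small absolute constant.
- Theorem 2.3 gives the exponent of $\mathrm P(2|1)$ without further conditions.

Section 3 compares these results with (1.2), and the Appendix lists the parameters.

## 2. Asymptotic expansion

Throughout, $N_i>p\ge2$ and

$$m_i=N_i-p,\qquad g_i=n_i/m_i\ge1,\qquad \varepsilon_i=(2/m_i)^{1/2}.$$

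The letters $c,C$ denote positive absolute constants which may change from line to line. The constants in $O(\cdot)$ are also absolute. A subscript, as in $C_k$ or $O_k$, shows the only dependence allowed.

### 2.1. Representation of the sample quadratic discriminant function

By affine invariance we take $\Pi_1=\mathrm N_p(\boldsymbol0,I_p)$ and $\Pi_2=\mathrm N_p(\eta,\Lambda)$ with $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_p)$. Write $\boldsymbol y,\bar{\boldsymbol y}_i$ for the transformed $\boldsymbol x,\bar{\boldsymbol x}_i$, and put

$$T_1=g_1|\boldsymbol y-\bar{\boldsymbol y}_1|^2,\qquad T_2=g_2|\Lambda^{-1/2}(\boldsymbol y-\bar{\boldsymbol y}_2)|^2,\qquad a_i=\mathrm ET_i.$$

The first lemma is Lemma 2.2 of [10] in other notation; see also [11].

**Lemma 2.1.** *Let $V_{ij}\sim\chi^2_{m_i+j}$ $(i=1,2;\ 0\le j<p)$ be independent of each other and of $(T_1,T_2)$. Put $u_i=\log(V_{i0}/m_i)$ and*

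$$W=\log\frac{g_2}{g_1}-\log|\Lambda|+\sum_{j=1}^{p-1}\log\frac{V_{1j}/n_1}{V_{2j}/n_2}.$$

*Then $Q$ is distributed as*

$$Q_u=T_1e^{-u_1}-T_2e^{-u_2}+u_1-u_2+W.\tag{2.1}$$

*Proof.* Condition on $\boldsymbol y,\bar{\boldsymbol y}_1,\bar{\boldsymbol y}_2$. Standardize each Wishart matrix, and rotate it so that the vector in its quadratic form lies on the last axis. Bartlett's decomposition gives (2.1), and the conditional law of the $V_{ij}$ does not depend on the conditioning. ∎

The density of $u=(u_1,u_2)'$ is

$$\frac{\gamma\,e^{-J(u)}}{2\pi\varepsilon_1\varepsilon_2},\qquad J(u)=\sum_{i=1}^2\frac{e^{u_i}-1-u_i}{\varepsilon_i^2}.\tag{2.2}$$

By Stirling's formula $c\le\gamma\le1$, and $\log\gamma$ has the asymptotic series $-(\varepsilon_1^2+\varepsilon_2^2)/12+\cdots$ in $\varepsilon_1^2,\varepsilon_2^2$. For fixed $u$ put

$$K(\theta,u)=\log\mathrm Ee^{\theta Q_u},\qquad\Psi(\theta,u)=K(\theta,u)-\theta t-J(u).\tag{2.3}$$

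The function $K$ is written out in the Appendix. Note that $Q_0=T_1-T_2+W$.

For a quadratic polynomial $q$ in a standard normal vector $\xi$, let $\|q\|$ be the operator norm of its symmetric matrix.

**Lemma 2.2.**

(i) *If $q=\xi'A\xi-\mathrm{tr}A+l'\xi$ has complex coefficients and $\|q\|\le1/4$, then $\log\mathrm Ee^q$ is holomorphic in $(A,l)$ and $|\log\mathrm Ee^q|\le\mathrm E|q|^2$.*

(ii) *We have $\varepsilon_i^2/2\le\mathrm{Var}\,W\le4p$. For complex $|\theta|\le\min(m_1,m_2)/4$, we have $|\log\mathrm Ee^{\theta(W-\mathrm EW)}|\le2|\theta|^2\mathrm{Var}\,W$.*

(iii) *Let $\theta,u$ be real with $K(\theta,u)<\infty$. Under the tilted law $e^{\theta Q_u-K}d\mathrm P$, the variable $Q_u$ is a constant plus a sum of independent terms. These are $\kappa Z^2+lZ$ with $Z\sim\mathrm N(0,1)$, and signed logarithms of gamma variables with shapes $(m_1+j)/2+\theta$ and $(m_2+j)/2-\theta$, $1\le j<p$. Moreover, $|\mathrm Ee^{(\theta+\mathrm i\tau)Q_u}|$ is nonincreasing in $|\tau|$.*

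*Proof.* For (i), use

$$\log\mathrm Ee^q=\sum_{j\ge2}\frac{\mathrm{tr}(2A)^j}{2j}+\frac12l'(I-2A)^{-1}l,\qquad\mathrm E|q|^2=2\,\mathrm{tr}A\bar A+|l|^2.$$

The logarithm of a gamma variable with shape $a$ has variance $\psi'(a)=\sum_{l\ge0}(a+l)^{-2}$, which lies between $a^{-1}$ and $a^{-1}+a^{-2}$. Also $|\psi'(a+\theta)|\le4\psi'(a)$ for $|\theta|\le a/2$. This proves (ii).

Tilting preserves the normal and gamma families, so diagonalization gives the decomposition in (iii). The squared moduli of the characteristic functions of the terms are

$$(1+4\kappa^2\tau^2)^{-1/2}\exp\frac{-l^2\tau^2}{1+4\kappa^2\tau^2}\qquad\text{and}\qquad\prod_{l\ge0}\Big(1+\frac{\tau^2}{(a+l)^2}\Big)^{-1}.$$

Both are nonincreasing in $|\tau|$. ∎

### 2.2. Asymptotic expansion for arbitrary normal populations

We reverse the conditioning of [10]: we hold $(T_1,T_2,W)$ fixed and expand in $u$. We also multiply $Q-t$ by $e^{u_2}$, the usual device of clearing a denominator. The variable $T_2$, on which we make no assumption, then enters only through a term that is kept exactly. Put

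$$r=a_1+\mathrm EW-t,\qquad b=\{(a_1-1)^2\varepsilon_1^2+(r-1)^2\varepsilon_2^2\}^{1/2},\qquad Y=\frac{Q_0-t}{b},$$

$$U=\frac1{\sqrt p}\Big(\frac{T_1-a_1}{g_1},\,W-\mathrm EW\Big)',\qquad\nu=\frac1b\big((1-a_1)\varepsilon_1,\,(r-1)\varepsilon_2\big)'.$$

Thus $|\nu|=1$. The expansion parameter is

$$\varepsilon=\Big\{\frac{2n_1}{p}\Big(\frac1{m_1}+\frac1{m_2}\Big)\Big\}^{1/2}\ge\max(\varepsilon_1,\varepsilon_2,p^{-1/2}),\tag{2.4}$$

and in this subsection we assume $\varepsilon\le1$. By (2.1), $e^{u_2}(Q_u-t)=bY+H$, where

$$\begin{aligned}H={}&(r-1)(e^{u_2}-1)+(e^{u_2}-1-u_2e^{u_2})+e^{u_2}\{a_1(e^{-u_1}-1)+u_1\}\\&+\sqrt p\,\{g_1U_1(e^{u_2-u_1}-1)+U_2(e^{u_2}-1)\}.\end{aligned}\tag{2.5}$$

Set $u_i=\varepsilon_ih_i$. Then $H/b=\nu'h+\Delta(h,U)$, where $\Delta$ is entire and has no terms of degree less than two. With $z=h+\nu\Delta(h,U)$, the event $Q_u>t$ becomes $Y+\nu'z>0$.

**Lemma 2.3.** *The map $(h,U)\mapsto X=(z,U)$ takes a neighbourhood of $0$ containing the ball of radius $c/(2\varepsilon)$ biholomorphically onto the ball $|X|<c/\varepsilon$. Real points correspond to real points, and $|X|\le2|(h,U)|$. In terms of the inverse map, put*

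$$R(X)=\{z'z/2-J(u)\}+\log\det(\partial h/\partial z)+\log\gamma.$$

*Let $R_j$ be the sum of the Taylor terms of degree $j+2$ of the first summand, those of degree $j$ of the second, and the terms of degree $j$ in $(\varepsilon_1,\varepsilon_2)$ of the third. Then $R_j$ has coefficients $O_j(\varepsilon^j)$, and for $k\ge0$,*

$$\Big|R-\sum_{j=1}^kR_j\Big|\le C_k\varepsilon^{k+1}(1+|X|)^{k+3}\qquad(|X|\le c/(2\varepsilon)).$$

*Proof.* Since $a_1\ge g_1p\ge2$, we have $b\ge a_1\varepsilon_1/2\ge g_1p\,\varepsilon_1/2$. Hence

$$|r-1|\varepsilon_2\le b,\qquad a_1\varepsilon_1\le2b,\qquad g_1\sqrt p\,\varepsilon_i\le2\varepsilon b.$$

On the complex polydisc $|h_i|,|U_i|\le1/\varepsilon$ we have $|u_i|\le\varepsilon_i/\varepsilon\le1$. Each of the four terms of (2.5) is therefore $O(b/\varepsilon)$. So $\Delta=O(\varepsilon^{-1})$ there, and also $J=O(\varepsilon^{-2})$.

In the variables $\varepsilon(h,U)$ and $\varepsilon X$, the map is thus bounded by $C$ on the unit polydisc, and its derivative at $0$ is the identity. Cauchy's estimates and the inverse function theorem give the assertions on the map.

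The first summand of $R$ is $O(\varepsilon^{-2})$ and has no terms of degree less than three. The second is $O(1)$ and vanishes at $0$. Cauchy's estimates and Stirling's series give the rest. ∎

Define polynomials $A_j$ by the formal identity $\exp(\sum_{j\ge1}s^jR_j)=\sum_{j\ge0}s^jA_j$. Then $A_j$ has degree at most $3j$ and coefficients $O_j(\varepsilon^j)$. Let $Z\sim\mathrm N_2(\boldsymbol0,I_2)$ be independent of $(Y,U)$, and put

$$P_j=\mathrm E[A_j(Z,U);\ Y+\nu'Z>0],\qquad\text{so that}\quad P_0=\mathrm E\,\Phi(Y).\tag{2.6}$$

The Appendix gives $P_1$ and reduces every $P_j$ to one-dimensional integrals.

**Theorem 2.1.** *Suppose $\varepsilon\le1$. For all $\boldsymbol\mu_1,\boldsymbol\mu_2,\Sigma_1,\Sigma_2,t$ and every $k\ge0$, we have $P_k=O_k(\varepsilon^k)$ and*

$$\Big|\mathrm P(2|1)-\sum_{j=0}^kP_j\Big|\le C_k\varepsilon^{k+1}\Big\{P_0\Big(\log\frac e{P_0}\Big)^{3(k+1)/2}+\exp(-\varepsilon^{-2/3})\Big\}.\tag{2.7}$$

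*In particular, the remainder is $O_k(\varepsilon^{k+1})$.*

*Proof.* Now write $X=(Z,U)$. We have $U_1\sim(1+1/N_1)(\chi_p^2-p)/\sqrt p$, and $h_i$ has bounded mean and variance. By Lemma 2.2 and its proof, each coordinate $V$ of $h$, $Z$ or $U$ satisfies $\mathrm Ee^{sV}\le Ce^{Cs^2}$ for $|s|\le c/\varepsilon$. All moments of $X$ are therefore bounded, and $P_k=O_k(\varepsilon^k)$.

Let $1\le\ell\le\varepsilon^{-2/3}$. Markov's inequality with $s=\pm c\sqrt\ell$, followed by the Cauchy–Schwarz inequality, gives an absolute constant $C_0$ such that

$$\mathrm P\big(|(h,U)|>\tfrac12C_0\sqrt\ell\big)+\mathrm E\big[(1+|X|)^j;\,|X|>C_0\sqrt\ell\,\big]\le C_je^{-2\ell}.\tag{2.8}$$

We may assume that the ball $\mathcal B=\{|X|\le C_0\varepsilon^{-1/3}\}$ lies in the range of Lemma 2.3. Otherwise $\varepsilon\ge c$, and (2.7) is trivial.

The vector $h$ is independent of $(Y,U)$. We condition on $(Y,U)$ and change variables from $h$ to $z$ on the preimage of $\mathcal B$. By (2.2) and (2.8),

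$$\mathrm P(2|1)=\mathrm E[e^{R(X)};\ Y+\nu'Z>0,\ X\in\mathcal B]+O(\exp(-2\varepsilon^{-2/3})).$$

On $\mathcal B$ we have $\varepsilon(1+|X|)^3\le C$, so Lemma 2.3 gives

$$\Big|e^R-\sum_{j\le k}A_j\Big|\le C_k\varepsilon^{k+1}(1+|X|)^{3k+3}.$$

By (2.8), dropping the restriction $X\in\mathcal B$ from the polynomial terms costs $O_k(\exp(-2\varepsilon^{-2/3}))$. The left side of (2.7) is thus at most

$$C_k\varepsilon^{k+1}\big\{\mathrm E[(1+|X|)^{3k+3};\ Y+\nu'Z>0]+\exp(-\varepsilon^{-2/3})\big\}.$$

Apply (2.8) with $\ell=\min\{\log(e/P_0),\varepsilon^{-2/3}\}$. The last expectation is at most $C_k(\ell^{3(k+1)/2}P_0+e^{-\ell})$, and $e^{-\ell}\le P_0+\exp(-\varepsilon^{-2/3})$. This proves (2.7). ∎

### 2.3. Asymptotic expansion with relative error

We next combine Laplace's method with the transformation of Bleistein (1966) and Lugannani and Rice (1980). Such a combination appears in Daniels and Young (1991). Xu and Zhao (2026) give a formula of the same type for another nonlinear Gaussian functional. Here the main work is to obtain estimates that are uniform in all parameters. Put

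$$\sigma^2=\mathrm{Var}\,Q_0+\sum_{i=1}^2(a_i-1)^2\varepsilon_i^2,\qquad\rho=\max_j|g_1-g_2/\lambda_j|,$$

$$d=\min(p,\,m_1,\,m_2,\,\sigma^2/\rho^2),\qquad x=(t-\mathrm EQ_0)/\sigma.\tag{2.9}$$

The numbers $g_1-g_2/\lambda_j$ are diagonal entries of the matrix of $T_1-T_2$. Hence $\|T_1-T_2\|\ge\rho$, $\sigma^2\ge2\rho^2$ and $d\ge1$. Let

$$\kappa_i=\sqrt d\,\varepsilon_i\le\sqrt2,\qquad X_0=(Q_0-\mathrm EQ_0)/\sigma,\qquad X_i=\kappa_i(T_i-a_i)/\sigma.$$

**Lemma 2.4.** *We have $(1+a_i)\varepsilon_i\le4\sigma$. The function*

$$\mathcal L(s)=d^{-1}\log\mathrm E\exp\{\sqrt d\,(s_0X_0+s_1X_1-s_2X_2)\}$$

*is holomorphic for $s\in\mathbf C^3$ with $|s|\le c$, and $|\mathcal L(s)|\le C|s|^2$ there.*

*Proof.* The first claim follows from $|a_i-1|\varepsilon_i\le\sigma$ and $\varepsilon_i^2\le2\,\mathrm{Var}\,W\le2\sigma^2$. Since $\sqrt d/\sigma\le m_i$, Lemma 2.2(ii) handles $W$. By Lemma 2.2(i), it remains to prove

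$$\|X_i\|\le C/\sqrt d,\quad\mathrm{Var}\,X_i\le C\quad(i=1,2),\qquad\|T_1-T_2\|\le C\sigma/\sqrt d.$$

Put $\alpha=1+1/N_1$ and $\beta_j=1/\lambda_j+1/N_2$. Then $\|T_1\|=a_1/p$ and $\|T_2\|=g_2\max_j\beta_j$. The numbers $g_2\beta_j$ differ by at most $2\rho$, and their average is at most $a_2/p$. Therefore

$$\|T_i\|\le2\rho+a_i/p,\qquad\mathrm{Var}\,T_i\le4\|T_i\|a_i,\tag{2.10}$$

where the second inequality holds for any sum of squares of jointly normal variables. As $\rho\le\sigma/\sqrt d$, $\kappa_ia_i\le4\sigma\sqrt d$ and $d\le p$, the bounds for $X_1$ and $X_2$ follow.

The matrix of $T_1-T_2$ is block diagonal. The two nonzero eigenvalues of block $j$ have sum $g_1\alpha-g_2\beta_j$ and product $-g_1g_2\{1/(\lambda_jN_1)+\alpha/N_2\}$. We use

$$g_i/N_i\le\varepsilon_i^2/2\le C\sigma/\sqrt d,\qquad g_2/\lambda_j\le\rho+a_1/p,\qquad g_1\le\rho+a_2/p.$$

The sum is then $O(\sigma/\sqrt d)$. The modulus of the product is at most $\sum_i(\rho+a_i/p)\varepsilon_i^2=O(\sigma^2/d)$. So both eigenvalues are $O(\sigma/\sqrt d)$. ∎

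In the rest of this subsection we use the variables $\zeta=\sigma\theta/\sqrt d$ and $z_i=u_i/\kappa_i$, and we put $x_0=x/\sqrt d$. Let

$$e_i(z_i)=\frac{e^{-\kappa_iz_i}-1}{\kappa_i},\qquad\ell_i(z_i)=(-1)^{i-1}\frac{\varepsilon_i}\sigma\{a_ie_i(z_i)+z_i\},\qquad\omega_i=\ell_i'(0).$$

By (2.1), $\Psi=d\{f(\zeta,z)-\zeta x_0\}$, where

$$f(\zeta,z)=\mathcal L(\zeta,\zeta e_1,\zeta e_2)+\zeta(\ell_1+\ell_2)-J(u)/d.\tag{2.11}$$

By Lemma 2.4, $f$ is holomorphic and bounded by $C$ on a ball of absolute radius. Since $\mathrm{Var}\,X_0=1-|\omega|^2$,

$$f(\zeta,z)=\tfrac12(1-|\omega|^2)\zeta^2+\zeta\omega'z-\tfrac12z'z+O(|(\zeta,z)|^3).\tag{2.12}$$

For $|\zeta|\le c$, the equation $f_z=0$ thus has a holomorphic solution $\hat z(\zeta)=\zeta\omega+O(|\zeta|^2)$, and

$$F(\zeta):=f(\zeta,\hat z(\zeta))=\zeta^2/2+O(|\zeta|^3).$$

We choose absolute constants $\delta_1,\delta_2,\delta_3,\delta$, in this order, with $\delta_1$, $\delta_2/\delta_1^2$, $\delta_3/\delta_2$ and $\delta/\delta_3$ sufficiently small. The moment generating function of $Q$ does not exist, so we truncate. Let

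$$D=[-\delta_1,\delta_1]^2,\qquad\tilde Q=\frac{Q_u-\mathrm EQ_0}{\sigma\sqrt d},\qquad M(\zeta)=\mathrm E[e^{d\zeta\tilde Q};\,z\in D].$$

Chernoff's bound for $V_{i0}$ gives $M(0)=\mathrm P(z\in D)=1+O(e^{-cd})$.

**Lemma 2.5.**

(i) *For $|\zeta|\le4\delta_2$ and $k\ge1$,*

$$G(\zeta):=M(\zeta)e^{-dF(\zeta)}=\sum_{j<k}d^{-j}G_j(\zeta)+O_k(d^{-k}).$$

*The coefficients $G_j$, given by Laplace's method, are holomorphic and $O_j(1)$, and $G_0=\det\{-f_{zz}(\zeta,\hat z)\}^{-1/2}$.*

(ii) *For real $|\tau|\ge\delta_2$, we have $|M(\delta_3+\mathrm i\tau)|\le Ce^{-cd}$.*

*Proof.* (i) By (2.2), $M(\zeta)=(\gamma d/2\pi)\int_De^{df(\zeta,z)}dz$. We translate $D$ by $\hat z(\zeta)$, using Stokes' theorem for the holomorphic integrand. On the lateral surface, $\mathrm{Re}(f-F)\le-\delta_1^2/4+C\delta_2\le-c$. On the translated square,

$$\mathrm{Re}\{f(\zeta,\hat z+y)-F(\zeta)\}\le-|y|^2/4\qquad(y\in D),$$

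because $\|f_{zz}+I\|\le1/2$. Now replace $y$ by $y/\sqrt d$ and apply Taylor's formula on $|y|\le d^{1/6}$. The odd terms integrate to zero, and the last inequality controls the remaining region. Multiplying by Stirling's series for $\gamma$, with $\varepsilon_i^2=\kappa_i^2/d$, gives (i).

(ii) First let $|\omega|^2\le1/2$. By Lemma 2.2(iii) and (2.12),

$$|M(\delta_3+\mathrm i\tau)|\le d\int_De^{d\,\mathrm{Re}f(\delta_3+\mathrm i\delta_2,z)}dz\le d\int_De^{-d(\delta_2^2+|z|^2)/8}dz\le Ce^{-cd}.$$

Next let $|\omega|^2>1/2$ and $\zeta=\delta_3+\mathrm i\tau$. In the integral for $M$, read $e^{d\mathcal L}$ as the expectation that defines it. This expectation is holomorphic whenever the real parts of its arguments are small. Its modulus is at most its value at those real parts.

Shift $D$ through the points $z=y+\mathrm i(s/\tau)\omega$, where $y\in D$ and $0\le s\le\delta_2^2/16$. The functions $e_i,\ell_i$ are real on the real axis and have bounded first and second derivatives. Hence, at these points,

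$$\mathrm{Re}(\zeta e_i)=O(\delta_3+s),\qquad\mathrm{Re}\,J/d\ge|y|^2/4-s^2/\tau^2,$$

$$\mathrm{Re}\{\zeta(\ell_1+\ell_2)\}\le-s(|\omega|^2-C\delta_1)+C\delta_3(|y|+s/|\tau|).$$

Since $s^2/\tau^2\le s/16$, the modulus of the integrand is at most

$$\exp\{d(-s/16-|y|^2/8+C\delta_3^2)\}.$$

This is at most $e^{-cd}$ on the final square, where $s=\delta_2^2/16$, and on the lateral surface, where $|y|\ge\delta_1$. Both surfaces have bounded area, so (ii) follows. ∎

For $|x_0|\le\delta$, let $\hat\zeta=x_0+O(x_0^2)$ solve $F'(\hat\zeta)=x_0$. Put

$$\Theta(\zeta)=\Big\{2\int_0^1(1-s)F''(\hat\zeta+s(\zeta-\hat\zeta))\,ds\Big\}^{1/2},\qquad w_0=\hat\zeta\,\Theta(0),\qquad v(\zeta)=w_0+(\zeta-\hat\zeta)\Theta(\zeta).$$

Taylor's formula gives

$$F(\zeta)-\zeta x_0=v^2/2-vw_0,\qquad v(0)=0.\tag{2.13}$$

On $|\zeta|\le4\delta_2$ we have $|v'-1|\le1/10$. So $v$ is univalent there, and its inverse $\zeta(v)$ is defined on $|v|\le3\delta_2$. For a holomorphic function $G$, the function

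$$G^\sharp(v)=G(\zeta(v))\frac{\zeta'(v)}{\zeta(v)}-\frac{G(0)}v$$

is holomorphic, and $\sup|G^\sharp|\le C\sup|G|$ by the maximum principle. Define

$$B_j=d^{-j-1/2}\sum_{l=0}^j\frac{(-1/2)^l}{l!}\,(G_{j-l}^\sharp)^{(2l)}(w_0)=O_j(d^{-j-1/2}).\tag{2.14}$$

**Theorem 2.2.** *There is an absolute constant $\delta>0$ with the following property. If $|x|\le\delta\sqrt d$, then $\Psi$ has exactly one stationary point $(\hat\theta,\hat u)$ in the region $\sigma^2\theta^2+\sum_iu_i^2/\varepsilon_i^2\le4\delta^2d$. With $\Psi''$ the $3\times3$ Hessian, put*

$$w=\mathrm{sgn}(\hat\theta)\{-2\Psi(\hat\theta,\hat u)\}^{1/2},\qquad w_*=\hat\theta\,\varepsilon_1\varepsilon_2\{\det\Psi''(\hat\theta,\hat u)\}^{1/2}.$$

*Then, for every $k\ge1$,*

$$\mathrm P(2|1)=\Phi(-w)+\phi(w)\Big\{\frac1{w_*}-\frac1w+\sum_{j=1}^{k-1}B_j+O_k(d^{-k-1/2})\Big\},\tag{2.15}$$

*where $1/w_*-1/w$ is defined by continuity at $x=0$. If also $d\ge C$, the remainder divided by $\mathrm P(2|1)$ is $O_k((1+|w|)d^{-k-1/2})=O_k(d^{-k})$.*

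*Proof.* The matrix $f''(0)$ has bounded entries and determinant $1$, so $\nabla f$ is injective on a ball of absolute radius. The stationary point $(\hat\zeta,\hat z(\hat\zeta))=x_0(1,\omega)+O(x_0^2)$ has norm at most $2\delta$. This proves the first claim. By (2.13), $w=\sqrt d\,w_0$.

At the stationary point, $\zeta'(w_0)=F''(\hat\zeta)^{-1/2}$ and

$$F''\det(-f_{zz})=\det f''=\varepsilon_1^2\varepsilon_2^2\,\sigma^{-2}\det\Psi''.$$

Hence $B_0=1/w_*-1/w$.

To invert $M$ we smooth slightly. Let $H_\pm(\zeta)=\int_0^1\exp(\pm de^{-d}\zeta y)\,dy$. Laplace inversion gives

$$\int_0^1\mathrm P(\tilde Q>x_0\mp e^{-d}y,\ z\in D)\,dy=\frac1{2\pi\mathrm i}\int_{\mathrm{Re}\,\zeta=\delta_3}M(\zeta)e^{-d\zeta x_0}H_\pm(\zeta)\frac{d\zeta}\zeta.$$

The two left sides enclose $\mathrm P(Q_u>t,\,z\in D)$. On the line $\zeta=\delta_3+\mathrm i\tau$ we have $|H_\pm|\le C\min(1,e^d/|\tau|)$. By Lemma 2.5(ii), the part $|\tau|\ge\delta_2$ is $O(de^{-cd+d\delta\delta_3})$, which is exponentially small when $\delta$ is small. On the rest, $|H_\pm-1|\le Cde^{-d}$ and $|Me^{-d\zeta x_0}|\le Ce^{d/2}$. So, by (2.13),

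$$\mathrm P(2|1)=\frac1{2\pi\mathrm i}\int_{\mathcal C}e^{d(v^2/2-vw_0)}\Big\{\frac{G(0)}v+G^\sharp(v)\Big\}dv+O(e^{-cd}),$$

where $\mathcal C$ is the image under $v$ of the segment from $\delta_3-\mathrm i\delta_2$ to $\delta_3+\mathrm i\delta_2$.

The map $v$ is univalent and real on the real axis, so $\mathcal C$ meets that axis only at $v(\delta_3)>0$. The ends of $\mathcal C$ lie in the discs $|v\mp\mathrm i\delta_2|\le\delta_2/5$, on which $\mathrm{Re}(v^2/2-vw_0)\le-\delta_2^2/5$. We may therefore move the ends within these discs at a cost $O(e^{-cd})$.

For the term $G(0)/v$, we move $\mathcal C$ to the line $\mathrm{Re}\,v=\delta_3$ and extend it to infinity. Since $G(0)=M(0)$, the result is $\Phi(-w)+O(e^{-cd})$. For the other term we move $\mathcal C$ to $\mathrm{Re}\,v=w_0$, which gives

$$\frac{e^{-w^2/2}}{2\pi}\int_{-\delta_2}^{\delta_2}e^{-d\tau^2/2}G^\sharp(w_0+\mathrm i\tau)\,d\tau=\phi(w)\Big\{\sum_{j<k}B_j+O_k(d^{-k-1/2})\Big\}$$

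by Lemma 2.5(i) and Taylor's formula.

None of the constants so far deteriorates when $\delta$ is decreased, and $w^2\le4\delta^2d$. For small $\delta$ we thus have $e^{-cd}=O_k(\phi(w)d^{-k-1/2})$, and (2.15) follows.

Finally, $\phi(w)\le C(1+|w|)\Phi(-w)$. Hence $\mathrm P(2|1)=\Phi(-w)\{1+O(\delta+d^{-1/2})\}$, which gives the last claim. ∎

An expansion of the form (1.2) follows, to any order.

**Corollary 2.1.** *There are polynomials $q_j$, with coefficients $O_j(1)$ not depending on $t$, such that for all $t$ and $k\ge0$,*

$$\mathrm P(2|1)=\Phi(-x)+\phi(x)\sum_{j=1}^kd^{-j/2}q_j(x)+O_k(d^{-(k+1)/2}).\tag{2.16}$$

*Proof.* The formulas defining $w_0$ and $b_j:=d^{j+1/2}B_j$ make them bounded holomorphic functions of $x_0$ on $|x_0|\le2\delta$, with $w_0=x_0+O(x_0^2)$. The main part of (2.15) is the value at $s=d^{-1/2}$ of

$$\Phi(-w_0(sx)/s)+\phi(w_0(sx)/s)\sum_js^{2j+1}b_j(sx).$$

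For $|sx|\le\delta$ and $s\le1$, each derivative in $s$ is bounded by a polynomial in $|x|$ times $\phi(x/2)$. Taylor's formula at $s=0$ proves (2.16) for $|x|\le\delta\sqrt d$. For other $x$, monotonicity in $t$ shows that $\mathrm P(2|1)$ is within $Ce^{-cd}$ of $0$ or $1$, and the approximation is exponentially close to the same value. ∎

### 2.4. Exponent of the misclassification probability

To treat cut-off points outside the range of Theorem 2.2, put

$$L(u)=\sup_{\theta\ge0}\{\theta t-K(\theta,u)\},\qquad\mathcal I=\inf_u\{J(u)+L(u)\}=-\sup_u\inf_{\theta\ge0}\Psi(\theta,u).\tag{2.17}$$

We need a converse to Chernoff's bound. General converses are given by Zhang and Zhou (2018), but here no constant factor may be lost in the exponent. We combine Cramér's tilting with the Poincaré inequality of Bobkov (1999): if a real variable $V$ has a log-concave density, then $\mathrm{Var}\,g(V)\le12\,\mathrm{Var}\,V\cdot\mathrm Eg'(V)^2$.

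**Lemma 2.6.** *For fixed $u$, with $L=L(u)$,*

$$\mathrm P\Big(Q_u>t+\frac{c(\varepsilon_1+\varepsilon_2)}{(1+L)^2}\Big)\ge\frac{c\,e^{-L}}{(1+L)^4}.$$

*Proof.* The function $K=K(\cdot,u)$ is finite on a bounded open interval and tends to infinity at its ends. So $L$ is attained at some $\theta\ge0$, with $K'(\theta)\ge t$ and $L=\theta K'(\theta)-K(\theta)$. Put $s^2=K''(\theta)$.

The cumulants of orders 2, 3, 4 of $\kappa Z^2+lZ$ are $2\kappa^2+l^2$, $8\kappa^3+6\kappa l^2$ and $48\kappa^4+48\kappa^2l^2$. The $j$-th cumulant of a log-gamma variable has modulus $(j-1)!\sum_l(a+l)^{-j}$. By Lemma 2.2(iii), therefore,

$$|K'''|\le3(K'')^{3/2},\qquad K''''\le12(K'')^2$$

throughout the interval. The first inequality gives $K''(\theta-y)\ge s^2/(1+2sy)^2$ for $0\le y\le\theta$. Hence

$$L=\int_0^\theta yK''(y)\,dy\ge\frac{(\theta s)^2}{4(1+\theta s)},\qquad\text{so}\quad\theta s\le1+4L.$$

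Lemma 2.2(iii) also gives $s^2\ge1/(m_i+\theta)$. Thus $1\le m_is^2+(1+4L)s$, and $s\ge c\varepsilon_i/(1+L)$ for $i=1,2$.

Under the tilted law $\mathrm P_\theta$, the variable $V=Q_u-K'(\theta)$ has mean $0$, variance $s^2$ and fourth moment at most $15s^4$. Hölder's inequality gives $\mathrm E_\theta V^+=\mathrm E_\theta V^-\ge s/8$. It follows that $\mathrm P_\theta(V\le0)\ge c$ and $\mathrm P_\theta(V\ge s/16)\ge c$.

Let $y_0=s/\{32(1+\theta s)\}$. Let $g$ be $0$ below $y_0$, $1$ above $2y_0$, and linear in between. Then $\mathrm{Var}_\theta\,g(V)\ge c$. Tensorizing the Poincaré inequality over the normal and log-gamma coordinates gives

$$c\le\mathrm E_\theta[g'(V)^2\,\Xi],\qquad\Xi=\sum(2\kappa Z+l)^2+\mathrm{Var}_\theta W.$$

By Minkowski's inequality, $(\mathrm E_\theta\Xi^2)^{1/2}\le Cs^2$. The Cauchy–Schwarz inequality now yields $\mathrm P_\theta(y_0<V<2y_0)\ge c(y_0/s)^4$. Since $2\theta y_0\le1$,

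$$\mathrm P(Q_u>t+y_0)\ge e^{-L}\,\mathrm E_\theta[e^{-\theta V};\,y_0<V<2y_0]\ge ce^{-L}(1+L)^{-4}.$$

Finally, $y_0\ge c(\varepsilon_1+\varepsilon_2)/(1+L)^2$. ∎

**Theorem 2.3.** *For all $N_1,N_2>p\ge2$ and all $\boldsymbol\mu_1,\boldsymbol\mu_2,\Sigma_1,\Sigma_2,t$,*

$$c\,(1+\mathcal I)^{-8}e^{-\mathcal I}\le\mathrm P(2|1)\le e\,(1+\mathcal I)^2e^{-\mathcal I}.\tag{2.18}$$

*In particular, $-\log\mathrm P(2|1)\sim\mathcal I$ along every sequence of such problems with $\mathrm P(2|1)\to0$.*

*Proof.* Put $s=1/(1+\mathcal I)$. Since $J$ is convex and $J(0)=0$,

$$J(u)+L(u)\ge sJ(u)+(1-s)\mathcal I\ge J(su)+\mathcal I-1.$$

Chernoff's bound gives $\mathrm P(2|1)\le\mathrm Ee^{-L(u)}$. Integrating with (2.2) proves the upper bound.

For the lower bound, choose $u$ with $J(u)+L(u)\le\mathcal I+1$. Consider the rectangle of points $v$ with

$$0\le u_1-v_1\le cs^2\varepsilon_1,\qquad0\le v_2-u_2\le cs^2\varepsilon_2.$$

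As $T_i\ge0$, we have $Q_v\ge Q_u-cs^2(\varepsilon_1+\varepsilon_2)$ there. For small $c$, Lemma 2.6 gives $\mathrm P(Q_v>t)\ge cs^4e^{-L(u)}$.

The elementary bound $|e^{u_i}-1|\le C\varepsilon_i(1+J(u))$ and Taylor's formula give $J(v)\le J(u)+C$ on the rectangle. By (2.2), its probability is at least $cs^4e^{-J(u)}$. Multiplying the two bounds completes the proof. ∎

## 3. Comparison

### 3.1. The condition on the effective dimension

When $p$ and the $m_i$ are large, the condition $d\to\infty$ is exactly the condition for a normal limit.

**Proposition 3.1.** *Let $p,m_1,m_2\to\infty$. Then $Q$, suitably centred and scaled, converges in law to $\mathrm N(0,1)$ if and only if $\rho/\sigma\to0$.*

*Proof.* Sufficiency follows from Corollary 2.1. For necessity, (2.10) together with $\rho\le\sigma$ and $a_i\varepsilon_i\le4\sigma$ gives $\varepsilon_i^2\,\mathrm{Var}\,T_i\le C\sigma^2(\varepsilon_i+1/p)=o(\sigma^2)$. So, with $h_i=u_i/\varepsilon_i$,

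$$(Q_u-\mathrm EQ_0)/\sigma=X_0+\omega'h+o_P(1).$$

Since $\|T_1-T_2\|\ge\rho$, the variable $X_0+\omega'h$ is the sum of a term $\kappa(Z^2-1)+lZ$, with $\rho/\sigma\le|\kappa|\le1$ and $|l|\le1$, and an independent tight term. If $\rho/\sigma\not\to0$, some subsequence has a limit law with a nondegenerate, non-normal convolution factor. By Cramér's decomposition theorem this limit is not normal. By convergence of types, no other normalization gives a normal limit. ∎

An expansion valid for all populations, such as Theorem 2.1, therefore cannot start from $\Phi(-x)$.

### 3.2. Comparison with the expansion of Matsumoto and Wakaki

Let $p/N_1$ and $p/N_2$ stay in a compact subset of $(0,1)$. Then $\varepsilon\asymp p^{-1/2}$, and $\sigma^2\ge(a_1-1)^2\varepsilon_1^2$ is at least of order $p$.

1. Theorem 2.1 with $k=2$ has remainder $O(p^{-3/2})$, against $o(p^{-1})$ in (1.2). It needs no condition on the means, the covariance matrices or the cut-off point.

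2. If the $\lambda_j$ are bounded away from zero, then $d\asymp p$ for every $\eta$. For $|x|\le\delta\sqrt d$, the formula $\Phi(-w)+\phi(w)(1/w_*-1/w)$ already has absolute error $O(p^{-3/2})$ and relative error $O(p^{-1})$. The derivation of (1.2) assumes that $x$ is bounded.

3. The hypotheses of [10] include $\sum_j\lambda_j^{-3}=O(p)$. This alone makes $d$ at least of order $p^{1/3}$, so (2.15) and (2.16) reach any power of $p^{-1}$.

4. The coefficients of (1.2) contain negative powers of the leading coefficient $s_0$ of the conditional variance. This coefficient tends to zero when $\Sigma_1=\Sigma_2$, $N_1=N_2$ and $|\eta|$ is bounded, which is one of the cases simulated in [10]. Our results cover this case with $d\asymp p$.

All the proofs use normality. We have not evaluated $C_k$ or $\delta$ numerically, and we report no simulation.

## A. Appendix – Parameters

Recall that $\alpha=1+1/N_1$ and $\beta_j=1/\lambda_j+1/N_2$. The $j$-th coordinates of $\boldsymbol y-\bar{\boldsymbol y}_1$ and $\Lambda^{-1/2}(\boldsymbol y-\bar{\boldsymbol y}_2)$ have means $0$ and $-\eta_j\lambda_j^{-1/2}$, variances $\alpha$ and $\beta_j$, and covariance $\lambda_j^{-1/2}$. Hence, wherever the expectations are finite,

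$$K_T(s_1,s_2):=\log\mathrm Ee^{s_1T_1-s_2T_2}=-\sum_{j=1}^p\Big\{\frac12\log D_j+\frac{g_2s_2\eta_j^2(1-2\alpha g_1s_1)}{\lambda_jD_j}\Big\},$$

$$D_j=(1-2\alpha g_1s_1)(1+2\beta_jg_2s_2)+4g_1g_2s_1s_2/\lambda_j,$$

$$K_W(\theta):=\log\mathrm Ee^{\theta W}=\theta\log\frac{g_2n_2^{p-1}}{g_1n_1^{p-1}|\Lambda|}+\sum_{j=1}^{p-1}\log\frac{\Gamma(\frac{m_1+j}2+\theta)\,\Gamma(\frac{m_2+j}2-\theta)}{\Gamma(\frac{m_1+j}2)\,\Gamma(\frac{m_2+j}2)},$$

$$K(\theta,u)=K_T(\theta e^{-u_1},\theta e^{-u_2})+K_W(\theta)+\theta(u_1-u_2).$$

In particular, $\mathrm EW=K_W'(0)$, $a_1=g_1p\alpha$, $a_2=g_2\sum_j(\beta_j+\eta_j^2/\lambda_j)$, and

$$\mathrm{Var}\,Q_0=\sum_{j=1}^p\Big(2g_1^2\alpha^2+2g_2^2\beta_j^2-\frac{4g_1g_2}{\lambda_j}+\frac{4g_2^2\beta_j\eta_j^2}{\lambda_j}\Big)+K_W''(0).$$

In Section 2.2, the quadratic part $\Delta_2$ of $\Delta$ is given by

$$b\Delta_2=\tfrac12a_1u_1^2-(a_1-1)u_1u_2+\tfrac12(r-2)u_2^2+\sqrt p\,\{g_1U_1(u_2-u_1)+U_2u_2\},$$

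and $A_1=(\nu'z-\nu'\nabla_z)\Delta_2(z,U)-\sum_i\varepsilon_iz_i^3/6$. Put $\tau_i=\varepsilon_i\nu_i$. Integration over $Z$ gives

$$P_1=\mathrm E\Big[\phi(Y)\Big\{\pi_0+\pi_2(Y^2-1)-\frac{\sqrt p\,Y}b\big(g_1U_1(\tau_2-\tau_1)+U_2\tau_2\big)\Big\}\Big],$$

$$\pi_0=\frac{(2a_1-1)\varepsilon_1^2-\varepsilon_2^2}{2b},\qquad\pi_2=\frac{a_1\tau_1^2-2(a_1-1)\tau_1\tau_2+(r-2)\tau_2^2}{2b}-\frac{\tau_1\nu_1^2+\tau_2\nu_2^2}6.$$

In general, integration over $Z$ in (2.6) writes $P_j$ as a finite linear combination of the quantities

$$\mathrm E[U^{\boldsymbol k}\Phi(Y)]=\frac12\mathrm EU^{\boldsymbol k}+\frac1\pi\int_0^\infty e^{-s^2/2}\,\mathrm{Im}\,\mathrm E[U^{\boldsymbol k}e^{\mathrm isY}]\,\frac{ds}s,$$

$$\mathrm E[U^{\boldsymbol k}\phi^{(l)}(Y)]=\frac1{2\pi}\int_{-\infty}^\infty(\mathrm is)^le^{-s^2/2}\,\mathrm E[U^{\boldsymbol k}e^{\mathrm isY}]\,ds,$$

where $U^{\boldsymbol k}=U_1^{k_1}U_2^{k_2}$. The expectations on the right are obtained by differentiating $\exp\{K_T(s_1,s_2)+K_W(\theta)\}$ in $s_1$ and $\theta$ at $s_1=s_2=\theta=\mathrm is/b$.

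## References

[1] N. Bleistein, Uniform asymptotic expansions of integrals with stationary point near algebraic singularity, *Comm. Pure Appl. Math.*, **19** (1966), 353–370.

[2] S. G. Bobkov, Isoperimetric and analytic inequalities for log-concave probability measures, *Ann. Probab.*, **27** (1999), 1903–1921.

[3] H. Cramér, Über eine Eigenschaft der normalen Verteilungsfunktion, *Math. Z.*, **41** (1936), 405–414.

[4] H. Cramér, Sur un nouveau théorème-limite de la théorie des probabilités, *Actualités Sci. Indust.*, **736** (1938), 5–23.

[5] H. E. Daniels and G. A. Young, Saddlepoint approximation for the studentized mean, with an application to the bootstrap, *Biometrika*, **78** (1991), 169–179.

[6] K. Elkhalil, A. Kammoun, R. Couillet, T. Y. Al-Naffouri and M.-S. Alouini, A large dimensional study of regularized discriminant analysis classifiers, arXiv:1711.00382, 2017.

[7] Y. Fujikoshi, Computable error bounds for asymptotic approximations of the quadratic discriminant function, *Hiroshima Math. J.*, **50** (2020), 313–324.

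[8] Y. Fujikoshi and T. Seo, Asymptotic approximations for EPMC's of the linear and the quadratic discriminant functions when the sample sizes and the dimension are large, *Random Oper. Stochastic Equations*, **6** (1998), 269–280.

[9] R. Lugannani and S. Rice, Saddle point approximation for the distribution of the sum of independent random variables, *Adv. Appl. Probab.*, **12** (1980), 475–490.

[10] C. Matsumoto and H. Wakaki, Asymptotic expansion of the quadratic discriminant function for large dimension and samples, preprint.

[11] H. R. McFarland and D. St. P. Richards, Exact misclassification probabilities for plug-in normal quadratic discriminant functions. II. The heterogeneous case, *J. Multivariate Anal.*, **82** (2002), 299–330.

[12] M. Okamoto, An asymptotic expansion for the distribution of the linear discriminant function, *Ann. Math. Statist.*, **34** (1963), 1286–1301.

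[13] H. Xu and H. Zhao, Large deviations and conditional laws for a time-integrated logarithm of averaged Gaussian squares, arXiv:2611.27682, 2026.

[14] T. Yamada, T. Sakurai and Y. Fujikoshi, High-dimensional asymptotic results for EPMCs of W- and Z-rules, TR 17-12, Statistical Research Group, Hiroshima University, 2017.

[15] Q. Yang and G. Cheng, Quadratic discriminant analysis under moderate dimension, arXiv:1808.10065, 2018.

[16] A. R. Zhang and Y. Zhou, On the non-asymptotic and sharp lower tail bounds of random variables, arXiv:1810.09006, 2018.
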